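\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylemma}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[mythm]{Definition}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{{\bf 1}}
\def\eps{\epsilon}
\def\Tr{\mathrm{Tr}}
\def\dist{\mathrm{dist}}
\def\diam{\mathrm{diam}}
\def\osc{\mathrm{osc}}
\def\bd{\mathbf{d}}
\def\bN{\mathbf{N}}
\def\bfe{\mathbf{e}}
\def\sn{\mathsf{n}}

\begin{document}

\title{Asymptotic Uniqueness for Fixed Transaction Costs\\ with Several Risky Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with constant relative risk aversion and constant investment opportunities, who holds every asset in the absence of frictions and pays a small fixed fee $\lambda$ per trade. With at least two risky assets, all policies that are optimal at the leading order have asymptotically the same rescaled portfolio weights and trading dates, in measure on bounded horizons. With one risky asset, this fails. On the scale of the no-trade region, the policies within $\eta\lambda^{1/2}$ of the optimal utility form a set whose asymptotic diameter is of order $1/\log(1/\eta)$ in the first case, and of order one in the second.
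\end{abstract}

\section{Introduction}

A fee that does not depend on the size of a trade makes rebalancing lumpy: investors wait, and then correct their whole portfolio at once. For a small fee $\lambda$, the rule behind this behavior is well understood. After formal expansions in related models by Atkinson and Wilmott \cite{AW}, Korn \cite{Korn}, and Lo, Mamaysky, and Wang \cite{LMW}, the standard consumption problem was treated rigorously by Altarovici, Muhle-Karbe, and Soner \cite{AMS}. They show that the utility loss is of order $\lambda^{1/2}$. At this order, it is optimal to wait until the portfolio weights leave an ellipsoid of size $\lambda^{1/4}$, and then return to its center. Ellipsoids also appear in the discretization results of Gobet and Landon \cite{GL} and in the tracking bounds of Cai, Rosenbaum, and Tankov \cite{CRT}. For a given fee, the value function is characterized by Altarovici, Reppen, and Soner \cite{ARS}.

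These results determine what an optimal investor achieves, and exhibit one way to achieve it. To our knowledge, it has not been asked whether they also determine \emph{what she holds and when she trades}. There is good reason for doubt. The ellipsoid rule is applied about $\lambda^{-1/2}$ times per unit of time, and each trading date depends on the prices at the previous one. Errors that are invisible in the utility could therefore accumulate until two almost optimal investors trade on unrelated dates. The problem is not convex, so strict concavity of the utility function does not rule this out.

The present study answers this question in the model of \cite{AMS}. The answer depends on the number $d$ of risky assets. For $d=1$, the doubt is justified: there are policies that are optimal at the leading order and whose weights differ, on average, by a fixed fraction of the no-trade interval. For $d\ge2$, \emph{all} policies that are optimal at the leading order track one explicit functional of the price history. Their weights agree with it up to $o(\lambda^{1/4})$, and their trading dates up to $o(\lambda^{1/2})$, in measure on bounded horizons. This applies to arbitrary admissible policies, and in particular to any exact optimizer. We also find the sharp modulus of stability. If an additional utility loss of $\eta\lambda^{1/2}$ is tolerated, the largest average distance between two policies is, as $\lambda\to0$, of order $1/\log(1/\eta)$ times the size of the no-trade region.

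Behind these results is a synchronization property of Brownian motion restarted at the center of an ellipsoid. Two copies driven by the same noise are brought closer together when they approach the boundary, and are pushed apart between their two restarts. In every dimension $d\geq 2$ and for every ellipsoid, the two effects cancel on average on a logarithmic scale. As a result, the copies never meet and drift apart again and again, yet their distance tends to zero in probability. We obtain its limit law with an explicit constant.

The closest earlier work on this coupling is by Grigorescu and Kang \cite{GK}. They ask when the copies meet in finite time, and show that in convex regions of dimension at least two this requires exceptional starting points. For reflected Brownian motion, the process associated with proportional costs, Burdzy, Chen, and Jones \cite{BCJ} prove exponential synchronization in smooth planar domains with at most one hole. The intermittent behavior found here is instead typical of random systems with a vanishing Lyapunov exponent; compare Baxendale \cite{Bax} and Cranston, Gess, and Scheutzow \cite{CGS} for smooth flows, and Goverse, Homburg, and Lamb \cite{GHL} for random circle maps. These results do not cover our discontinuous flow. The obstruction for $d=1$ is a conserved phase, which is familiar from the $(S,s)$ economies of Caplin and Spulber \cite{CS} and Caballero and Engel \cite{CE}.

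Our analysis of the coupling uses Lamperti's Lyapunov function and moment methods \cite{Lam1,Lam2}. To carry it over to the portfolio problem, we have to allow for policies whose errors are chosen adversarially, over a number of trades that tends to infinity, with no strict contraction to absorb them. The only asymptotic result we import is the expansion of the value function in \cite{AMS}.

Section 2 contains the model, the main results, and their interpretation. Section 3 explains the mechanism informally. The proofs, which do not rely on that section, are given in Section 4, and one computation is deferred to Appendix A. We write $|\cdot|$ for the Euclidean norm, $\1_d=(1,\ldots,1)^\top$, and $I_d$ for the identity matrix.

\section{Model and Main Results}

\subsection{Market, Trading Strategies, and Preferences}

We work in the setting of \cite{AMS}. There is a safe asset with interest rate $r>0$, and there are $d$ risky assets with returns $\mu\,dt+\sigma\,dW_t$. Here $\mu^i>r$, the matrix $\Sigma=\sigma\sigma^\top$ is invertible, and $W$ is a $d$-dimensional Brownian motion with its augmented filtration. A strategy $\nu$ consists of a consumption rate $c_t\ge0$, stopping times $0\le\tau_1<\tau_2<\cdots$ tending to infinity, and transfers $m_k\in\R^d$ known at time $\tau_k$. Starting from $(x,y)$, the safe and risky positions are
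\begin{align*}
X_t&=x+\int_0^t(rX_s-c_s)\,ds-\sum_{\tau_k\le t}(\lambda+m_k\cdot\1_d),\\
Y_t&=y+\int_0^t\mathrm{diag}[Y_s](\mu\,ds+\sigma\,dW_s)+\sum_{\tau_k\le t}m_k .
\end{align*}
Total wealth is $Z=X+Y\cdot\1_d$, and the risky weights are $\pi=Y/Z$ (zero if $Z=0$). The strategy is \emph{admissible} if, at all times, $Z\ge\lambda$ or all positions are nonnegative. Let $U(c)=c^{1-\gamma}/(1-\gamma)$ for $0<\gamma\ne1$, and $U=\log$ for $\gamma=1$. Given $\beta>0$, set
$$
J(\nu)=\E\Big[\int_0^\infty e^{-\beta t}U(c_t)\,dt\Big],\qquad v^\lambda(x,y)=\sup_{\nu\text{ admissible}}J(\nu),
$$
where $J(\nu)=-\infty$ if the negative part is not integrable.

\subsection{The Leading-Order Solution}

Without costs, the optimal weights and the optimal consumption-wealth ratio are
$$
\pi_m=\frac{\Sigma^{-1}(\mu-r\1_d)}{\gamma},\qquad c_m=\frac\beta\gamma+\Big(1-\frac1\gamma\Big)\Big(r+\frac{\pi_m\cdot(\mu-r\1_d)}2\Big).
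$$
As in \cite{AMS}, \emph{we assume throughout that $c_m>0$ and that $\alpha=(\mathrm{diag}[\pi_m]-\pi_m\pi_m^\top)\sigma$ is invertible}. The second condition says that the frictionless investor has a nonzero position in each of the $d+1$ assets. The frictionless value function $v$ satisfies $v'(z)=(c_mz)^{-\gamma}$.

Let $Q$ be the positive definite solution of
\begin{equation}\label{riccati}
4\,\Tr[Q]\,Q+8Q^2=\Gamma:=\gamma\,\alpha^\top\Sigma\alpha .
\end{equation}
That is, $Q=((t^2I_d+2\Gamma)^{1/2}-tI_d)/4$, where $t>0$ is the unique number for which this matrix has trace $t$. Define
$$
\|p\|^2=p^\top Qp,\qquad D=\{p\in\R^d:\|p\|<1\},\qquad w(p)=1-(1-\|p\|^2)_+^2 .
$$
By \eqref{riccati}, the function $w$ solves the first corrector equation of \cite{AMS}, in coordinates that turn its differential operator into the Laplacian:\footnote{Our constants are computed directly from the corrector equations. Their rescaled form in Section 3.6 of the arXiv version of \cite{AMS} drops the factors $\gamma$ and $2$ that appear in \eqref{riccati} and \eqref{second}.}
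\begin{equation}\label{corrector}
\tfrac12p^\top\Gamma p-2\Tr[Q]=
\begin{cases}-\frac12\Delta w(p),&p\in D,\\[2pt] 2\Tr[Q](\|p\|^2-1)+4|Qp|^2,&p\notin D.\end{cases}
\end{equation}
Let $u(z)=u_0z^{1/2-\gamma}$ be the solution of the second corrector equation
\begin{equation}\label{second}
\beta u-\big(r+\pi_m\cdot(\mu-r\1_d)-c_m\big)zu'-\tfrac12|\sigma^\top\pi_m|^2z^2u''=2\Tr[Q]\,z^{1/2}v'(z).
\end{equation}
Then \cite[Theorem 2.3]{AMS} states that, locally uniformly on $\{z=x+y\cdot\1_d>0\}$,
\begin{equation}\label{expansion}
v^\lambda(x,y)=v(z)-\lambda^{1/2}u(z)+o(\lambda^{1/2}).
\end{equation}
Since $v^\lambda(z-\lambda,0)\le v^\lambda(x,y)\le v^\lambda(z+\lambda,0)$, this is uniform over all allocations with wealth in a compact subset of $(0,\infty)$. The almost optimal policy of \cite{AMS} monitors the normalized deviation
\begin{equation}\label{rho}
\rho_t=(Z_t/\lambda)^{1/4}\,\alpha^{-1}(\pi_t-\pi_m).
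\end{equation}
As long as wealth exceeds a fixed threshold, it trades to $\rho=0$ whenever $\rho$ reaches $\partial D$.

\subsection{Main Results}

\begin{mydef}
An admissible strategy is \emph{$\eta$-optimal} if $J(\nu)\ge v^\lambda(x,y)-\eta\lambda^{1/2}$. A family $(\nu^\lambda)$ is \emph{optimal at the leading order} if $\nu^\lambda$ is $\eta_\lambda$-optimal, where $\eta_\lambda\to0$ as $\lambda\to0$.
\end{mydef}

Fix an endowment $(x,y)$ with wealth $z>0$, a horizon $T>0$, and levels $0<\underline z<z<\overline z$. Let $Z^0$ be the frictionless optimal wealth process started at $z$, and set
$$
\theta=T\wedge\inf\{t:Z^0_t\notin(\underline z,\overline z)\}.
$$
By a choice of the levels, $\P(\theta<T)$ can be made arbitrarily small. We compare portfolio weights on the scale of the no-trade region, through
$$
\bd_\lambda(\pi,\pi')=\E\Big[\int_0^\theta 1\wedge\frac{|\pi_t-\pi'_t|}{\lambda^{1/4}}\,dt\Big].
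$$
Let $\diam_\lambda(\eta)$ be the supremum of $\bd_\lambda$ over all pairs of $\eta$-optimal strategies starting from $(x,y)$.

\begin{mythm}[Diameter of the Set of Almost Optimal Policies]\label{t.diam}
There are constants $0<c<C$ such that, for all sufficiently small $\eta>0$,
$$
c\,\psi_d(\eta)\le\liminf_{\lambda\to0}\diam_\lambda(\eta)\le\limsup_{\lambda\to0}\diam_\lambda(\eta)\le C\,\psi_d(\eta),
\qquad
\psi_d(\eta)=\begin{cases}1,&d=1,\\ 1/\log(1/\eta),&d\ge2.\end{cases}
$$
\end{mythm}

For $d\ge2$, the common limit is explicit. Given a $d$-dimensional Brownian motion $B$ and $p\in D$, the \emph{reset process} $\xi^p$ is the right-continuous process that starts at $p$, has the increments of $B$ inside $D$, and jumps to $0$ whenever it reaches $\partial D$. Define a clock $A$ and a Brownian motion $B$ by
\begin{equation}\label{clock}
A_t=\lambda^{-1/2}\int_0^t(Z^0_{s\wedge\theta})^{1/2}ds,\qquad B_{A_t}=\lambda^{-1/4}\int_0^t(Z^0_{s\wedge\theta})^{1/4}dW_s .
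\end{equation}
With this $B$, put $\pi^*_t=\pi_m+(\lambda/Z^0_t)^{1/4}\alpha\,\xi^0_{A_t}$, and let $\tau^*(t)$ be the first jump time of $\pi^*$ after $t$.

\begin{mythm}[Asymptotic Uniqueness]\label{t.unique}
Let $d\ge2$. Let $(\nu^\lambda)$ be optimal at the leading order for endowments $(x^\lambda,y^\lambda)$ whose total wealth tends to $z$. Denote by $\pi^\lambda$ the weights of $\nu^\lambda$, and by $\tau^\lambda(t)$ its first trading time after $t$. Then
$$
\lim_{\lambda\to0}\ \E\Big[\int_0^\theta1\wedge\Big(\frac{|\pi^\lambda_t-\pi^*_t|}{\lambda^{1/4}}+\frac{|\tau^\lambda(t)-\tau^*(t)|}{\lambda^{1/2}}\Big)dt\Big]=0 .
$$
For $d=1$, in contrast, there are two families starting from $(x,y)$ that are optimal at the leading order and whose distance $\bd_\lambda$ stays bounded away from zero.
\end{mythm}

The last result describes how the reset process forgets its starting point. Let $\bN$ be the outer unit normal of $D$ at the point where $B$ first leaves $D$. Let $\omega$ be independent of $\bN$ and uniform on the unit sphere. For $p\ne0$ and unit vectors $\sn$, set
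\begin{equation}\label{ell}
\phi(p)=\E\log|\bN\cdot p|,\qquad \ell(\sn,p)=\log|\sn\cdot p|-\phi(p),\qquad\varsigma^2=\E\big[\ell(\bN,\omega)^2\big].
\end{equation}

\begin{mythm}[Critical Synchronization]\label{t.sync}
Let $d\ge2$ and $p\in D\setminus\{0\}$. Almost surely, $\xi^p$ and $\xi^0$ never meet, and $\int_0^\infty|\xi^p_s-\xi^0_s|\,ds=\infty$. Nevertheless, $|\xi^p_s-\xi^0_s|\to0$ in probability as $s\to\infty$. More precisely, $\varsigma>0$ and, for a standard normal variable $\mathcal N$,
$$
\frac1{\sqrt s}\log\frac1{|\xi^p_s-\xi^0_s|}\ \longrightarrow\ \varsigma\sqrt{2\Tr[Q]}\;|\mathcal N|\quad\text{in law.}
$$
\end{mythm}

\subsection{Interpretations and Implications}

\subsubsection*{Herding Without Interaction}

The process $\pi^*$ does not depend on the initial allocation. Consider two investors with the same preferences and fees, and with asymptotically equal wealth. They may start from different portfolios and use different approximations of the optimal rule, and neither observes the other. If there are at least two risky assets and both investors are optimal at the leading order, then at most times their next trades fall on asymptotically the same date. We make no such claim for investors of substantially different wealth, whose ellipsoids have different sizes.

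\subsubsection*{Aggregation}

Suppose that a population follows the reset rule, with initial deviations distributed according to a probability measure $\mathfrak m$ on $D$. For $d=1$, the differences between its members are preserved modulo the half-width of $D$. For $d\ge2$, Theorem \ref{t.sync} and dominated convergence give $\E\int|\xi^p_s-\xi^0_s|\,\mathfrak m(dp)\to0$. The average position is then asymptotically that of a single investor, so that different starting points alone do not smooth out bulk trades.

\subsubsection*{Slow Forgetting}

After $k$ trades each, two members of this population are at a distance of about $\exp(-\varsigma\sqrt{2k}\,|\mathcal N|)$. If $D$ is a ball, then $\phi$ is constant on the sphere and $\varsigma^2=\mathrm{Var}(\log|\omega^1|)$, which is about $0.82$ for $d=2$. This subexponential rate is the reason why uniqueness is fragile. By Theorem \ref{t.diam}, improving the guaranteed accuracy of the holdings by a large constant factor requires raising the tolerated loss $\eta$ to a power.

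\section{Heuristic Derivation}

\subsection{One Risky Asset}

If $D=(-a,a)$, each reset moves the deviation by $\pm a$. The difference of two reset processes is therefore constant modulo $a$. One irregular trade shifts this phase for good, and its cost is negligible against that of $\lambda^{-1/2}$ regular trades.

\subsection{Several Risky Assets}

Now let $d\geq2$, and suppose that two deviations differ by a small vector $p$. When the first one reaches $\partial D$, at a point with normal $\bN$, the second is at distance $|\bN\cdot p|$ from the boundary. The tangential part of $p$ is forgotten. While the second deviation covers the remaining distance, the first moves away from the origin. The direction $\omega$ in which Brownian motion leaves a half-space is uniform, up to its sign. Hence the new difference is
$$
p'=\pm\frac{|\bN\cdot p|}{|\bN\cdot\omega|}\,\omega .
$$
From the second round on, the direction of $p$ is uniform as well. The contraction factor $|\bN\cdot p|/|p|$ and the reciprocal $|\bN\cdot\omega|$ of the expansion factor then have the same law. So $\log(1/|p|)$ behaves like a centered random walk, reflected when $p$ is of order one. Such a walk is recurrent, but it is of order $\sqrt k$ after $k$ steps.

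\subsection{Identifying the Correct Modulus}

An $\eta$-optimal investor can afford errors whose size is a power of $\eta$. These hardly matter while $|p|$ is much larger, but they can keep $|p|$ from becoming much smaller. They act as a second barrier for the walk, at a height $L$ of order $\log(1/\eta)$. A centered walk on $[0,L]$ spends a fraction $1/L$ of its time near the origin, which is where the two investors visibly disagree.

\section{Proofs}

In Sections \ref{s.chain} and \ref{s.lyap}, we analyze a pair of reset processes. Section \ref{s.stab} shows that a path which obeys the reset rule approximately stays close to an exact solution for a logarithmic time. Section \ref{s.follow} shows that $\eta$-optimal strategies obey the rule approximately most of the time. The main results are deduced in Section \ref{s.main}.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model parameters and on $T,\underline z,z,\overline z$. Until Section \ref{s.follow}, $B$ is any Brownian motion started at $0$.

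The exit time of $p+B$ from $D$ has mean $(1-\|p\|^2)/\Tr[Q]$ and uniformly exponential tails. The reset times $T_1<T_2<\cdots$ of $\xi^0$ form a renewal process, and we set $T_0=0$. If $\varrho$ is the first time at which $B$ hits a hyperplane at distance $a$, then the Burkholder--Davis--Gundy inequality and $\P(\varrho>t)\le a/\sqrt t$ give
\begin{equation}\label{half}
\E\Big[\sup_{s\le\varrho}|B_s|^{1/2}\Big]\le C\,\E[\varrho^{1/4}]\le C\,a^{1/2}.
\end{equation}
By using a supporting hyperplane, the same bound follows for the exit time from a convex domain whose boundary is within distance $a$ of the starting point.

\subsection{The Gap Chain}\label{s.chain}

In this subsection and the next, $d\ge2$. For $p\in\R^d$, define the \emph{gap}
$$
g(p)=\dist\big(p,\{0\}\cup\partial D\big).
$$
Call $p\in D^*:=D\setminus\{0\}$ \emph{central} if $g(p)=|p|$, and \emph{peripheral} otherwise. Let $t_1$ be the first time at which $\xi^0$ or $\xi^p$ is reset, and let $\chi_1$ be the position of the other process. That is, $\chi_1=p+B_{t_1}$ if $B_{t_1}\in\partial D$, and $\chi_1=B_{t_1}$ otherwise. We indicate the starting point by writing $\P_p$ and $\E_p$.

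\begin{mylemma}\label{l.tails}
{\rm(i)} For $p\in D^*$ and $t\ge0$, we have $\P_p\big(|\log(g(\chi_1)/g(p))|\ge t\big)\le Ce^{-t/2}$.

{\rm(ii)} For any $a,a'>0$, the probability $\P_p(g(\chi_1)\le a')$ is bounded away from zero on $\{p\in D:g(p)\ge a\}$.
\end{mylemma}

\begin{proof}
(i) Let $q\in\partial D$ be the point at which the first reset occurs. Then $\chi_1=q+p$ if $\xi^0$ is reset, and $\chi_1=q-p$ otherwise. For central $p$, this gives $g(\chi_1)\le g(p)$. For peripheral $p$, we have $g(\chi_1)\le g(p)+|B_{t_1}|$, and \eqref{half} yields $\E_p[g(\chi_1)^{1/2}]\le Cg(p)^{1/2}$. This bounds the upper tail.

Now suppose that $g(\chi_1)\le b\,g(p)$ for a small $b>0$. Since $D=-D$, we have $|\chi_1|\ge\dist(p,\partial D)\ge g(p)$. Thus $\dist(\chi_1,\partial D)\le b|p|$, and
$$
\big|\pm2p^\top Qq+\|p\|^2\big|=\big|\|\chi_1\|^2-1\big|\le Cb|p| .
$$
So $q$ lies in one of two deterministic slabs of width at most $Cb$. These meet the ellipsoid $\partial D$ in a set of surface measure at most $Cb^{1/2}$. The distance from $q$ to the starting point of the process being reset equals $|q|$ or $|\chi_1|$, and is therefore bounded below. At such distances the Poisson kernel of $D$ is bounded. Hence the event has probability at most $Cb^{1/2}$.

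(ii) On the connected set $\partial D$, the function $q\mapsto\|q+p\|^2-1$ takes the values $\|p\|^2\pm2\|p\|$, which have opposite signs. So there is a $q$ with $\|q\|=\|q+p\|=1$. For a small fixed $b>0$, the event $\{\sup_{s\le2}\|B_s-sq\|\le b\}$ has probability bounded below uniformly in $q\in\partial D$, by the Cameron--Martin formula. On this event, $\big|\|B_s\|-s\big|\le b$ for $s\le2$, and $\|p+B_s\|\le(1-s)\|p\|+s+b$ for $s\le1$. As $1-\|p\|\ge ca$, it follows that $|t_1-1|\le Cb/a$. Thus $\chi_1$ is within $Cb/a$ of $q$ or of $q+p$, and both points lie in $\partial D$.
\end{proof}

By (i), $\chi_1\in D^*$ almost surely. By iteration, the two processes are never reset simultaneously. Let $0=t_0<t_1<t_2<\cdots$ enumerate their resets, and let $\chi_k$ be the position at $t_k$ of the one that is not reset. Then $(\chi_k)$ is a Markov chain on $D^*$ with $\chi_0=p$, and
\begin{equation}\label{between}
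|\xi^p_s-\xi^0_s|=|\chi_k|\qquad\text{for }t_k\le s<t_{k+1}.
\end{equation}

We next record some properties of the functions in \eqref{ell}. The law of $\bN$ has a smooth positive density on the sphere, because the harmonic measure of $D$ has one and the Gauss map is a diffeomorphism. The function $\ell(\sn,p)$ does not change if $p$ is multiplied by a nonzero number. The key identities are
\begin{equation}\label{key}
\E[\ell(\bN,p)]=0\quad\text{for all }p\ne0,\qquad\E[\ell(\sn,\omega)]=0\quad\text{for all unit vectors }\sn .
\end{equation}
The first is the definition of $\phi$. For the second, note that $\E\log|\sn\cdot\omega|$ does not depend on $\sn$, and therefore equals $\E\log|\bN\cdot\omega|=\E\phi(\omega)$.

Set $V_0(p)=\E[\ell(\bN,p)^2]$ and $V_1(\sn)=\E[\ell(\sn,\omega)^2]$. If $F$ is Lipschitz on the sphere and $k(\sn\cdot\omega)$ is integrable, then $\sn\mapsto\E[k(\sn\cdot\omega)F(\omega)]$ is Lipschitz, since a small rotation of $\sn$ can be transferred to $F$. Hence $\phi$, $V_0$, and $V_1$ are Lipschitz on the sphere. The random variables in \eqref{key} are unbounded, but each of their moments is bounded uniformly in $p$ and $\sn$. In particular, $V_0,V_1\ge c$ and $\varsigma>0$.

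Define the \emph{height}
$$
h(p)=\begin{cases}C_0-\phi(p),&p\text{ central},\\ C_0-\log g(p),&p\text{ peripheral},\end{cases}
$$
with $C_0$ so large that $h\ge1$. Then $h=\log(1/g)+O(1)$. Write $h_k=h(\chi_k)$ and $V(p)=\E_p[(h_1-h_0)^2]$. By Lemma \ref{l.tails}(i), the increments of $(h_k)$ have uniformly exponential tails.

\begin{mylemma}\label{l.step}
For all $p\in D^*$,
$$
|\E_p[h_1]-h(p)|+|\E_p[V(\chi_1)]-\varsigma^2|\le Ce^{-ch(p)} .
$$
Moreover, $V(p)\ge c$ whenever $h(p)$ is sufficiently large.
\end{mylemma}

\begin{proof}
We may assume that $g=g(p)$ is small. For a point close to $\partial D$, let $\sn(\cdot)$ be the outer unit normal at the nearest boundary point.

\textit{Step 1: central $p$.} Let $q$ and $q'$ be the exit points of $B$ and $p+B$ from $D$, so that $\bN=\sn(q)$. When the first of these paths exits, the other is at distance $g$ from it. Hence \eqref{half} gives $\E|q-q'|^{1/2}\le Cg^{1/2}$. Outside an event of probability $Cg^{1/4}$, we therefore have $|q-q'|\le g^{1/2}$ and $|\bN\cdot p|\ge g^{5/4}$. Then $\chi_1\in\{q+p,\,q'-p\}$ is peripheral, at distance $|\bN\cdot p|+O(g^{3/2})$ from $\partial D$. Consequently,
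\begin{equation}\label{central}
h_1-h_0=-\ell(\bN,p)+O(g^{1/4}),\qquad\sn(\chi_1)=\bN+O(g^{1/2}).
\end{equation}

\textit{Step 2: peripheral $p$.} Put $\sn=\sn(p)$. Let $\varrho$ be the first time at which $\sn\cdot B=g$, and let $\varrho'\le\varrho$ be the exit time of $p+B$ from $D$. Harmonic measure in a half-space is the normalized solid angle. Thus $B_\varrho/|B_\varrho|$ is uniform on a hemisphere. As $\phi$, $\ell(\sn,\cdot)$, and $V_0$ are even, we may treat this direction as $\omega$.

By \eqref{half}, $\sup_{s\le\varrho}|B_s|\le g^{3/4}$ outside an event of probability $Cg^{1/8}$. In this case $t_1=\varrho'$, and $\chi_1=B_{\varrho'}$ is central. Whenever $|B_{\varrho'}|\le g^{3/4}$, the boundary point $p+B_{\varrho'}$ is within $2g^{3/4}$ of the boundary point $p+g\sn$, and so within $Cg^{3/2}$ of the tangent plane there. Applying \eqref{half} again at time $\varrho'$, we get $|B_\varrho-B_{\varrho'}|\le g^{5/4}\le g^{1/4}|B_\varrho|$ outside a further event of probability $Cg^{1/8}$. Since $\phi(B_\varrho)=\log g-\ell(\sn,\omega)$, this yields
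\begin{equation}\label{periph}
h_1-h_0=\ell(\sn,\omega)+O(g^{1/4}),\qquad\chi_1/|\chi_1|=\omega+O(g^{1/4}).
\end{equation}

\textit{Step 3.} By the Cauchy--Schwarz inequality, the exceptional events change the first two moments of the increment by $O(g^{1/16})$. So \eqref{key} gives $\E_p[h_1]-h(p)=O(g^c)$. Likewise, $V(p)=V_0(p)+O(g^c)$ for central $p$, and $V(p)=V_1(\sn(p))+O(g^c)$ for peripheral $p$. This proves the lower bound on $V$. Outside the exceptional events, $g(\chi_1)\le g^{3/4}$. There, \eqref{central} and \eqref{periph} show that $V(\chi_1)$ equals $V_1(\bN)$ and $V_0(\omega)$, respectively, up to $O(g^c)$. Both variables have mean $\varsigma^2$, and $V$ is bounded.
\end{proof}

\subsection{Lyapunov Estimates}\label{s.lyap}

For each fixed real $j$, Taylor's formula, Lemma \ref{l.step}, and the exponential tails give
\begin{equation}\label{power}
\E_p[h_1^j]-h(p)^j=\tfrac12j(j-1)\,h(p)^{j-2}\,V(p)+O\big(h(p)^{j-3}\big).
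\end{equation}
By \eqref{between}, a step of the chain from $p$ contributes on average $f(p):=|p|\,\E_p[t_1]$ to the time integral of the distance. The formula for the mean exit time from $D$, and comparison with a ball of radius $g(p)$, show that $g^3/d\le f\le Cg$.

\begin{mylemma}\label{l.lyap}
There are nonnegative functions $h^\pm=h+O(1)$ such that, on $D^*$,
$$
\E_p[h^+(\chi_1)]-h^+(p)\ge c\,h(p)^{-3},\qquad\E_p[h^-(\chi_1)]-h^-(p)\le Cf(p).
$$
Moreover, uniformly in $p\in D^*$ and $n\ge1$,
\begin{equation}\label{moments}
\E_p\sum_{k<n}h_k^{-3}\le C\sqrt n,\qquad\E_p[h_n^2]=h(p)^2+\varsigma^2n+O(n^{5/6}),\qquad\E_p[h_n^4]\le C(h(p)^4+n^2).
\end{equation}
\end{mylemma}

\begin{proof}
By Lemma \ref{l.step} and \eqref{power} with $j=-1$, the function $h\pm1/h$ has one-step drift $\pm Vh^{-3}+O(h^{-4})$. Fix $K$ so large that, on $\{h\ge K\}$, this drift has the indicated sign and modulus at least $ch^{-3}$. Then $h^-=h-1/h$ has the required property, because its drift is bounded and $f\ge c$ on $\{h<K\}$. Take $h^+=F(h\vee K)$, where $F(t)=t+1/t$ is increasing on $[1,\infty)$. On $\{h\ge K\}$, the truncation can only increase the drift. On $\{h<K\}$, the drift is at least $(F(K+1)-F(K))\,\P_p(h_1\ge K+1)$, which is bounded below by Lemma \ref{l.tails}(ii).

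The cases $j=2,4$ of \eqref{power} give $\E_p[h_n^2]\le h(p)^2+Cn$ and the last bound in \eqref{moments}. Thus $\E_p[h_n]\le h(p)+C\sqrt n$, and summing the drift of $h^+$ proves the first bound. H\"older's inequality then yields $\E_p\sum_{k<n}h_k^{-1}\le Cn^{5/6}$. For $k\ge1$, \eqref{power} and Lemma \ref{l.step} give $\E_p[h_{k+1}^2-h_k^2]=\varsigma^2+O(\E_p[h_k^{-1}+h_{k-1}^{-1}])$. Summing over $k$ proves the remaining assertion.
\end{proof}

For $L\ge1$, define
$$
\varphi(t)=\frac{(L-t)_+^2}{2L}\quad(t\in[0,\infty]),\qquad\Phi_L(p)=\varphi\big(\log^+(1/g(p))\big)\quad(p\in\R^d).
$$
Then $0\le\Phi_L\le L/2$, and $\Phi_L$ is a $1$-Lipschitz function of $\log(g\vee e^{-L})$. Therefore, it is insensitive to small errors:
\begin{equation}\label{robust}
|g(p)-g(p')|\le e^{-L}\quad\Longrightarrow\quad|\Phi_L(p)-\Phi_L(p')|\le\log2 .
\end{equation}

\begin{myprop}\label{p.pair}
{\rm(i)} There is a constant $C_1>0$ such that, for all $p\in D$, $L\geq1$, and integers $1\le n\le L$,
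$$
\E\Big[\int_0^{T_n}|\xi^p_s-\xi^0_s|\,ds+C_1\big(\Phi_L(\xi^p_{T_n})-\Phi_L(p)\big)\Big]\le C .
$$
{\rm(ii)} For $p\in D^*$ and $S\ge Ch(p)^2$, we have $\E\int_0^S|\xi^p_s-\xi^0_s|\,ds\ge c\sqrt S$.
\end{myprop}

\begin{proof}
(i) The case $p=0$ is trivial. The derivative $\varphi'(t)=-(1-t/L)_+$ is $1/L$-Lipschitz. As $h^+h^{-3}$ is bounded and $f\le Ch^{-3}$, Lemma \ref{l.lyap} gives
$$
\E_p[\varphi(h^+(\chi_1))]-\varphi(h^+(p))\le-c\Big(1-\frac{h^+(p)}L\Big)_+h(p)^{-3}+\frac CL\le-\frac{f(p)}{C_1}+\frac CL .
$$
Let $N$ be the index with $t_N=T_n$. It is a stopping time for the filtration sampled at the times $t_k$, and $\chi_N=\xi^p_{T_n}$. The number of resets of $\xi^p$ up to time $s$, plus $\|\xi^p_s\|^2-s\Tr[Q]$, is a martingale. Since $\E T_n=n/\Tr[Q]$, it follows that $\E N\le2n+1\le3L$. Now sum the drift inequality up to $N$, and use $\varphi(h^+)=\Phi_L+O(1)$.

(ii) Let $n\ge Ch(p)^2$ with $C$ large. By \eqref{moments} and H\"older's inequality,
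$$
\E_p[h_n]\ge(\E_p[h_n^2])^{3/2}\,(\E_p[h_n^4])^{-1/2}\ge c\sqrt n .
$$
Summing the drift of $h^-$, we obtain $\E\int_0^{t_n}|\xi^p_s-\xi^0_s|\,ds=\E_p\sum_{k<n}f(\chi_k)\ge c\sqrt n$. Take $n=\lfloor S\,\Tr[Q]/2\rfloor$. Then $t_n\le T_n$ and $\E T_n\le S/2$, so $\E(t_n-S)_+\le\mathrm{Var}(T_n)/(2S)\le C$. The claim follows.
\end{proof}

\subsection{Stability of the Reset Rule}\label{s.stab}

In this subsection and the next, $d\geq1$ is arbitrary.

\begin{mydef}
A c\`adl\`ag path $\zeta$ with finitely many jumps is a \emph{$\delta$-follower} on $[a,a']$ if
\begin{itemize}
\item[(F1)] $\|\zeta_s\|\le1+\delta$ on $[a,a']$;
\item[(F2)] $\|\zeta_{s-}\|\ge1-\delta$ and $\|\zeta_s\|\le\delta$ at each jump time $s\in(a,a']$;
\item[(F3)] $\|\zeta_t-\zeta_s-(B_t-B_s)\|\le\delta$ whenever $a\le s<t\le a'$ and $(s,t]$ contains no jump.
\end{itemize}
\end{mydef}

\begin{mylemma}\label{l.stab}
There are constants $0<b\le b'$ with the following property. Let $\delta$ be small, put $\Lambda=b'\log(1/\delta)$, and let $p\in D$. There is an event of probability at least $1-\delta^b$, determined by $p$ and $B$, on which every $\delta$-follower $\zeta$ on an interval $[0,t]$ with $t\le\Lambda$ and $\|\zeta_0-p\|\le2\delta$ satisfies
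$$
\sup_{s\le t}|g(\zeta_s)-g(\xi^p_s)|\le\delta^b,\qquad\int_0^t|\zeta_s-\xi^p_s|\,ds\le\delta^b .
$$
If $t=\Lambda$, then on this event both paths jump, and their first jump times differ by at most $\delta^b$.
\end{mylemma}

\begin{proof}
\textit{Step 1.} We construct windows $[s_k^-,s_k^+]$ that contain all jumps. Start with $s_0^+=0$, $q_0=-p$, and $\delta_0=5\delta$. For $k\ge1$, set
$$
s_k^\pm=\inf\{s\ge s_{k-1}^+:\|B_s-q_{k-1}\|\ge1\pm\delta_{k-1}\},\qquad q_k=B_{s_k^+},\qquad\delta_k=\delta_{k-1}+o_k,
$$
where $o_k$ is the oscillation of $B$ over $[s_k^-,s_k^+]$ in the norm $\|\cdot\|$. Suppose that $\delta_n\le1/4$. We claim that, as far as its interval extends and for $k\le n$, a follower makes its $k$-th jump in the $k$-th window, and that between its $(k-1)$-th and $k$-th jumps
\begin{equation}\label{induct}
\|\zeta_s-(B_s-q_{k-1})\|\le\delta_{k-1}-2\delta .
\end{equation}
For $k=1$, \eqref{induct} follows from (F3). Given \eqref{induct}, (F2) excludes the $k$-th jump on $[s_{k-1}^+,s_k^-)$, and (F1) forces it by time $s_k^+$. After this jump, (F2) and (F3) give $\|\zeta_s\|\le2\delta+o_k$ up to $s_k^+$, so there is no second jump in the window. They also give $\|\zeta_s-(B_s-q_k)\|\le2\delta+o_k\le\delta_k-2\delta$ until the next jump. This closes the induction.

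The claim applies to $\xi^p$ as well. Up to time $s_n^+$, we thus have $\|\zeta-\xi^p\|\le2\delta_n$ outside the windows. Inside a window, each path is within $C\delta_n$ of $\partial D$ before its jump and within $C\delta_n$ of $0$ afterwards, so both gaps are at most $C\delta_n$.

\textit{Step 2.} At time $s_k^-$, the point $B-q_{k-1}$ is within $C\delta_{k-1}$ of the boundary of $(1+\delta_{k-1})D$. By \eqref{half}, $\E[\delta_k^{1/2}]\le C_2\,\E[\delta_{k-1}^{1/2}]$ for some $C_2>1$. Let $n$ be the largest integer with $C_2^n\le\delta^{-1/8}$. Then $\P(\delta_n>\delta^{1/2})\le C\delta^{1/8}$.

If $\delta_n\le\delta^{1/2}$, the $k$-th window is no longer than the time that $\|B-B_{s_k^-}\|$ needs to exceed $\delta^{1/2}$, which has mean $\delta/\Tr[Q]$. So the first $n$ windows have total length at most $\delta^{1/2}$, outside a further event of probability $Cn\delta^{1/2}$. The $n$-th reset time of $\xi^p$, and hence $s_n^+$, exceeds $cn$ outside an event of probability $Ce^{-cn}$. Choose $b'$ such that $\Lambda\le cn$ for small $\delta$. Finally, $\xi^p$ is first reset before $\Lambda-1$, outside an event of probability $Ce^{-c\Lambda}$. All assertions follow if $b$ is small enough.
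\end{proof}

\subsection{Almost Optimal Policies Follow the Reset Rule}\label{s.follow}

Write $\lambda=\eps^4$. We fix endowments $(x^\lambda,y^\lambda)$ with wealth $z^\lambda\to z$. All limits as $\eps\to0$ are uniform over the strategies considered. For an admissible strategy, set
$$
\hat\theta=\theta\wedge\inf\{t:Z_t\notin(\underline z/2,\,2\overline z)\},\qquad\kappa_t=c_t/Z_t,
$$
and define $\rho$ by \eqref{rho}. The loss due to a suboptimal consumption rate is measured by
$$
H(\kappa)=\kappa-c_m-c_m^\gamma\big(U(\kappa)-U(c_m)\big).
$$
This function is convex, with $H(c_m)=H'(c_m)=0<H''(c_m)$. Hence $H(\kappa)\ge c\min(|\kappa-c_m|,|\kappa-c_m|^2)$, and
\begin{equation}\label{kappa}
|\kappa-c_m|\le\eps+CH(\kappa)/\eps .
\end{equation}
The \emph{defect} of a strategy collects its violations of the leading-order rule:
$$
\mathcal D(\nu)=\E\Big[\int_0^{\hat\theta}\Big(|\rho_t|^21_{\{\rho_t\notin D\}}+\frac{H(\kappa_t)}{\eps^2}\Big)dt+\eps^2\sum_{\tau_k\le\hat\theta}\big(\eps+1-w(\rho_{\tau_k-})+w(\rho_{\tau_k})\big)\Big].
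$$
All terms are nonnegative because $0\le w\le1$.

\begin{myprop}\label{p.verif}
{\rm(i)} Every $\eta$-optimal strategy satisfies $\mathcal D(\nu)\le C\eta+o(1)$.

{\rm(ii)} Suppose that, up to $\hat\theta$, a strategy has $\kappa=c_m$, keeps $\rho$ in $D$, and trades at positive times only when $\rho$ reaches $\partial D$. Then it can be continued after $\hat\theta$ in such a way that
$$
v^\lambda(x^\lambda,y^\lambda)-J(\nu)\le C\eps^4\,\E\sum_{\tau_k\le\hat\theta}w(\rho_{\tau_k})+o(\eps^2),
$$
where the sum runs over the trades of the given strategy.
\end{myprop}

\begin{proof}
Consider the processes
\begin{equation}\label{G}
G^\pm_t=\int_0^te^{-\beta s}U(c_s)\,ds+e^{-\beta t}\Big(v(Z_t)-\eps^2u(Z_t)-\eps^4(1\pm\eps)\,v'(Z_t)\,w(\rho_t)\Big).
\end{equation}
By \eqref{expansion}, the large bracket equals $v^\lambda(X_t,Y_t)+o(\eps^2)$, uniformly for $t\le\hat\theta$.

(i) Since $J(\nu)$ is finite, $\sup_{t\le\hat\theta}|G^-_t|$ is integrable. By Lemma \ref{l.ito} and \eqref{corrector}, for small $\eps$ the drift of $G^-$ is at most $-c(\eps^2|\rho|^21_{\{\rho\notin D\}}+H(\kappa))+C\eps^3$. Its jump at a trade is at most $-c\eps^4(\eps+1-w(\rho_-)+w(\rho))$. Localization, with dominated and monotone convergence, gives
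$$
\E[G^-_{\hat\theta}]\le v^\lambda(x^\lambda,y^\lambda)-c\eps^2\mathcal D(\nu)+o(\eps^2).
$$
The conditional utility of the strategy after $\hat\theta$ is at most $v^\lambda(X_{\hat\theta},Y_{\hat\theta})$; this is the elementary half of the dynamic programming principle. Hence $J(\nu)\le\E[G^-_{\hat\theta}]+o(\eps^2)$, and (i) follows.

(ii) By Lemma \ref{l.ito}, the drift of $G^+$ is $O(\eps^3)$. Its jump at time $0$ is $O(\eps^4)$. At later trades $w(\rho_-)=1$, so these jumps are at least $-C\eps^4w(\rho)$. Therefore
$$
\E[G^+_{\hat\theta}]\ge v^\lambda(x^\lambda,y^\lambda)-C\eps^4\,\E\sum_{\tau_k\le\hat\theta}w(\rho_{\tau_k})-o(\eps^2).
$$
At time $\hat\theta$, sell all risky assets and round the cash down to a multiple of $\lambda$. For each of the finitely many possible amounts, follow a strategy within $\lambda$ of the corresponding value. Simultaneous trades are merged and surplus cash is left in the safe account, which preserves admissibility. By \eqref{expansion}, the resulting utility is $\E[G^+_{\hat\theta}]+o(\eps^2)$.
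\end{proof}

We now pass to the clock \eqref{clock}, whose rate lies between $c\eps^{-2}$ and $C\eps^{-2}$. By L\'evy's theorem, $B$ is a Brownian motion in the time-changed filtration. Set
$$
\zeta_{A_t}=\rho_t,\qquad\bar s=A_\theta,\qquad\hat s=A_{\hat\theta},\qquad R_s=\int_0^{s\wedge\hat s}1_{\{\|\zeta\|\le2\}}\,(d\zeta^c-dB),
$$
where $\zeta^c$ is $\zeta$ with its jumps removed. Oscillations are measured in the norm $\|\cdot\|$. Call an integer $j\ge0$ \emph{$\delta$-good} if $j+1/\delta<\hat s$, the path $\zeta$ is a $\delta$-follower on $[j,j+1/\delta]$, and every trade in this interval is a jump of $\zeta$.

\begin{mylemma}\label{l.good}
Let $\eta$ be small. As $\eps\to0$, the following holds uniformly over $\eta$-optimal strategies.

{\rm(i)} $\E[\sup_{t\le\hat\theta}|Z_t-Z^0_t|]\to0$ and $\P(\hat\theta<\theta)\to0$.

{\rm(ii)} For fixed $S,a>0$, the expected number of integers $j\ge0$ with $\osc_{[j,j+S]}R>a$ is $o(\eps^{-2})$.

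{\rm(iii)} For $\delta=\eta^{1/6}$, the expected number of integers $0\le j<\bar s$ that are not $\delta$-good is at most $(C\delta+o(1))\eps^{-2}$.
\end{mylemma}

\begin{proof}
(i) Let $N$ be the number of trades up to $\hat\theta$. The bound $\mathcal D(\nu)\le C$ and \eqref{kappa} give
$$
\E\int_0^{\hat\theta}|\pi-\pi_m|^2dt\le C\eps^2,\qquad\E\int_0^{\hat\theta}|\kappa-c_m|\,dt\le C\eps,\qquad\lambda\,\E N\le C\eps .
$$
For $t\le\hat\theta$, It\^o's formula yields
$$
\log\frac{Z_t}{Z^0_t}=\log\frac{z^\lambda}z+\int_0^t(\pi-\pi_m)^\top\sigma\,dW+\int_0^tO\big(|\pi-\pi_m|+|\pi-\pi_m|^2+|\kappa-c_m|\big)ds+O(\lambda N).
$$
Doob's inequality proves the first claim. The second follows because $|Z_{\hat\theta}-Z^0_{\hat\theta}|\ge\underline z/2$ on $\{\hat\theta<\theta\}$.

(ii) By \eqref{drho}, the martingale part of $R$ has total quadratic variation at most $C\eps^{-2}(\eps+\sup_{t\le\hat\theta}|Z_t-Z_t^0|)^2$. The supremum is bounded, so this has expectation $o(\eps^{-2})$ by (i). The total variation of the drift of $R$ is at most $C\eps^{-1}\int_0^{\hat\theta}(1+\kappa)\,dt$, which has expectation $O(\eps^{-1})$. Each time belongs to at most $S+1$ of the intervals. The claim follows from the inequalities of Doob and Markov.

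(iii) Let $1\le j<\bar s$ and $I=[j-1,j+1/\delta]$. Discard $j$ in each of the following cases:
\begin{itemize}
\item[(a)] $j+1/\delta\ge\hat s$, or $\osc_IR>\delta/4$;
\item[(b)] $B$ oscillates by more than $\delta/4$ on some subinterval of $I$ of length $\delta^4$;
\item[(c)] on $I\cap[0,\hat s]$, the time that $\zeta$ spends outside $D$, plus the sum of $1-w(\zeta_-)+w(\zeta)$ over all trades, is at least $\delta^4$.
\end{itemize}
In expectation, (a) discards $o(\eps^{-2})$ indices, by (i) and (ii). For each $j$, (b) has probability at most $C\delta^{-5}e^{-c/\delta^2}\le C\delta$. Taken over all of $[0,\hat s]$, the quantity in (c) has mean at most $C\mathcal D(\nu)\eps^{-2}$, and each time belongs to at most $C/\delta$ of the intervals. So (c) discards at most $C\delta^{-5}(\eta+o(1))\eps^{-2}$ indices in expectation.

Every remaining $j$ is $\delta$-good. Indeed, each trade in $I$ has $(1-\|\zeta_-\|^2)_+^2<\delta^4$ and $1\wedge\|\zeta\|^2\le w(\zeta)<\delta^4$. Thus it is a jump that satisfies (F2). Suppose that $\|\zeta_s\|>1+\delta$ for some $s\in[j,j+1/\delta]$. Since (c) fails, $\zeta$ visits $D$ during $[s-\delta^4,s]$. All trades end in $D$, so within this period $\|\zeta\|$ moves from $1$ to $1+\delta$ without a jump and without exceeding $2$. As (a) and (b) fail, the corresponding increment of $\zeta$ has norm at most $\delta/2$, a contradiction. This proves (F1). Then (F3) follows from the bound on $R$.
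\end{proof}

\subsection{Proof of the Main Results}\label{s.main}

\subsubsection*{Upper Bound in Theorem \ref{t.diam}}

For $d=1$, it suffices to note that $\bd_\lambda\le T$. Let $d\ge2$, fix a small $\eta$, and consider an $\eta$-optimal strategy. With the constants of Lemma \ref{l.stab}, put
$$
\delta=\eta^{1/6},\qquad L=b\log(1/\delta)\le\Lambda,\qquad n=\lfloor L\min(1,\Tr[Q]/2)\rfloor .
$$
Then $\E T_n\le\Lambda/2$, and Chernoff's bound gives $\P(T_n\notin[1,\Lambda])\le Ce^{-cL}$. Redefine $\zeta_s:=\xi^0_s$ for $s\ge\hat s$; this does not affect which integers are $\delta$-good.

\textit{Step 1.} Divide time into the blocks $[a_i,a_{i+1}]$, where $a_i=T_{in}$ and $0\le i<k=\lceil C\eps^{-2}/n\rceil$. Here $C$ is so large that $\P(a_k<\bar s)\to0$ as $\eps\to0$. Let $p_i=\zeta_{a_i}/(1+2\delta)$ if $\|\zeta_{a_i}\|\le1+\delta$, and $p_i=0$ otherwise. Let $\xi^{(i)}$ be the reset process started from $p_i\in D$ at time $a_i$. For a path $\vartheta$, write
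$$
\mathcal I_i(\vartheta)=\int_{a_i}^{a_{i+1}}1\wedge|\vartheta_s-\xi^0_s|\,ds+C_1\big(\Phi_L(\vartheta_{a_{i+1}})-\Phi_L(\vartheta_{a_i})\big).
$$
Since $\xi^0_{a_i}=0$, the strong Markov property and Proposition \ref{p.pair}(i) give $\E[\mathcal I_i(\xi^{(i)})]\le C$.

\textit{Step 2.} Call a block with $a_i<\bar s$ \emph{irregular} if its length is not in $[1,\Lambda]$, or $\lfloor a_i\rfloor$ is not $\delta$-good, or the event of Lemma \ref{l.stab} fails for $p_i$ and $B_{a_i+\cdot}-B_{a_i}$. Blocks of length at least one have distinct values of $\lfloor a_i\rfloor$. By Lemmas \ref{l.stab} and \ref{l.good}(iii), the expected number of irregular blocks is therefore at most $Ce^{-cL}\eps^{-2}$ for small $\eps$.

On all other blocks, $\mathcal I_i(\zeta)\le\mathcal I_i(\xi^{(i)})+C$. If $a_i\ge\bar s$, this holds because the two paths coincide. Otherwise it follows from Lemma \ref{l.stab} and \eqref{robust}, as $\delta^b=e^{-L}$ and $\Lambda+1\le1/\delta$. On an irregular block, $\mathcal I_i(\zeta)-\mathcal I_i(\xi^{(i)})$ is at most $CL+(a_{i+1}-a_i-\Lambda)_+$, and the last term has bounded expectation.

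\textit{Step 3.} Sum over the blocks. The terms $\Phi_L(\zeta_{a_i})$ telescope, so
$$
\E\int_0^{a_k}1\wedge|\zeta_s-\xi^0_s|\,ds\le C_1L+Ck+CLe^{-cL}\eps^{-2}.
$$
Hence, uniformly over $\eta$-optimal strategies,
\begin{equation}\label{upper}
\limsup_{\eps\to0}\ \eps^2\,\E\int_0^{\hat s}1\wedge|\zeta_s-\xi^0_s|\,ds\le\frac CL\le\frac C{\log(1/\eta)} .
\end{equation}
For $t<\hat\theta$, we have $\eps^{-1}|\pi_t-\pi^*_t|\le C|\zeta_{A_t}-\xi^0_{A_t}|+C|Z_t-Z^0_t|$. With Lemma \ref{l.good}(i), this gives
\begin{equation}\label{upper2}
\limsup_{\lambda\to0}\ \sup_{\nu\ \eta\text{-optimal}}\bd_\lambda(\pi,\pi^*)\le\frac C{\log(1/\eta)} .
\end{equation}
The triangle inequality completes the proof.\qed

\subsubsection*{Lower Bound in Theorem \ref{t.diam}}

We construct a cube of strategies and flip one coordinate at a time, as in Assouad's method for minimax bounds \cite{Ass}. Fix $p$ with $0<\|p\|\le1/2$, and an integer $S$ so large that $\P(\|B_{S/2}\|>3)\ge1/2$. Put
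$$
\iota=\E\int_0^{S/2}|\xi^p_s-\xi^0_s|\,ds .
$$

\textit{Step 1.} For a sequence of bits $\bfe=(\bfe_j)_{j\ge1}$, define $\nu^{\bfe}$ up to its time $\hat\theta$ as follows. Consume $c_mZ$, and trade at time $0$ and whenever $\rho$ reaches $\partial D$. Each trade leads to $\rho=0$, except that, for $j\ge1$, the first trade with $A_t\in[jS,(j+1)S)$ leads to $\rho=\bfe_jp$. By \eqref{drho}, the trading times do not accumulate. After $\hat\theta$, continue as in Proposition \ref{p.verif}(ii). Only the first $C\eps^{-2}/S$ bits matter, and $w(p)\le2\|p\|^2$. Hence there is a constant $C_3$ such that all the $\nu^{\bfe}$ are $\eta$-optimal for small $\lambda$, provided that
\begin{equation}\label{afford}
C_3\|p\|^2/S<\eta .
\end{equation}
Assume this. We denote by $\mathrm{av}$ the average over all choices of the relevant bits, and by $\bfe^j$ the sequence $\bfe$ with its $j$-th bit flipped. The map $\bfe\mapsto\bfe^j$ preserves averages.

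\textit{Step 2.} Fix a small $\delta$ with $\Lambda\ge S/2$. Call an index $j\ge1$ with $jS<\bar s$ \emph{exceptional} if, for $\nu^{\bfe}$ or for $\nu^{\bfe^j}$, we have $(j+1)S\ge\hat s$ or $\osc_{[jS,(j+1)S]}R>\delta$. By Lemma \ref{l.good}(i) and (ii), the expected number of exceptional indices is $o(\eps^{-2})$ on average over $\bfe$.

Let $\varrho_j$ be the first trading time of $\nu^{\bfe}$ at or after $jS$, on the clock $A$. Set $E_j=\{jS<\bar s,\ \varrho_j<jS+S/2\}$. If $jS<\bar s$, the index $j$ is not exceptional, and $\|B_{jS+S/2}-B_{jS}\|>3$, then $E_j$ occurs. This increment is independent of $\{jS<\bar s\}$, and $\E\bar s\ge c\eps^{-2}$. Thus
$$
\mathrm{av}\sum_j\P(E_j)\ge\big(c/S-o(1)\big)\eps^{-2}.
$$

Suppose that $E_j$ occurs and that $j$ is not exceptional. The two strategies then agree before $\varrho_j$. On $[\varrho_j,\varrho_j+S/2]$, their deviations $\zeta^{\bfe}$ and $\zeta^{\bfe^j}$ are $\delta$-followers, one starting from $0$ and the other from $p$. Apply Lemma \ref{l.stab} to both. Outside an event of probability $2\delta^b$, the integral of $|\zeta^{\bfe}-\zeta^{\bfe^j}|$ over this interval is within $2\delta^b$ of the corresponding integral for the exact reset processes. The latter is at most $CS$, is independent of $E_j$, and has mean $\iota$.

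\textit{Step 3.} Let $\bd^j$ be the part of $\bd_\lambda$ that comes from the times with $A_t\in[jS,(j+1)S)$. While both deviations lie in $D$ and neither strategy has reached its $\hat\theta$,
$$
1\wedge\eps^{-1}|\pi^{\bfe}-\pi^{\bfe^j}|\ge c\,|\rho^{\bfe}-\rho^{\bfe^j}|-C|Z^{\bfe}-Z^{\bfe^j}| .
$$
So Step 2 and Lemma \ref{l.good}(i) give
$$
\mathrm{av}\sum_j\bd^j(\pi^{\bfe},\pi^{\bfe^j})\ge c\,\iota/S-C\delta^b-o(1).
$$
Let $\pi^{\mathbf 0}$ correspond to the zero sequence. By the triangle inequality for each $\bd^j$, the left side is at most $2\,\mathrm{av}\,\bd_\lambda(\pi^{\bfe},\pi^{\mathbf 0})\le2\,\diam_\lambda(\eta)$. Letting $\lambda\to0$ and then $\delta\to0$, we obtain
$$
\liminf_{\lambda\to0}\diam_\lambda(\eta)\ge c\,\iota/S .
$$

If $d=1$ and $D=(-a,a)$, take $p=a/2$ and $S$ large enough for \eqref{afford}. Then $\xi^p-\xi^0\in a/2+a\mathbb Z$, so $\iota/S\ge a/4$. If $d\ge2$, take $\|p\|=\eta$ and $S=\lceil C\log^2(1/\eta)\rceil$ with $C$ large. Then \eqref{afford} holds for small $\eta$, and Proposition \ref{p.pair}(ii) gives $\iota/S\ge c/\log(1/\eta)$.\qed

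\subsubsection*{Proof of Theorem \ref{t.unique}}

For $d=1$, apply the lower bound just proved along a sequence $\eta\to0$, and use a diagonal argument.

Let $d\ge2$. For each $\eta>0$, the strategies $\nu^\lambda$ are eventually $\eta$-optimal. So \eqref{upper2} gives $\bd_\lambda(\pi^\lambda,\pi^*)\to0$, and the left side of \eqref{upper} vanishes. To compare the trading dates, fix a small $\delta$, and consider a time $s=A_t<\bar s$ with the following three properties: $\lfloor s\rfloor$ is $\delta$-good, $\|\zeta_s-\xi^0_s\|\le2\delta$, and the event of Lemma \ref{l.stab} occurs for $p=\xi^0_s$ and $B_{s+\cdot}-B_s$. The next trade and the next reset of $\xi^0$ are then at most $\delta^b$ apart on the clock $A$. Hence $|\tau^\lambda(t)-\tau^*(t)|\le C\delta^b\lambda^{1/2}$. By Lemma \ref{l.good}(iii), \eqref{upper}, and the Markov property at $s$, the expected Lebesgue measure of the other times $s<\bar s$ is at most $(C\delta+C\delta^b+o(1))\eps^{-2}$. Return to calendar time, let $\lambda\to0$, and then let $\delta\to0$.\qed

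\subsubsection*{Proof of Theorem \ref{t.sync}}

\textit{Step 1.} The processes never meet, by \eqref{between} and because $\chi_k\in D^*$. By \eqref{power} with $j=1/2$, there is a $K$ such that the drift of $h^{1/2}$ is at most $-ch^{-3/2}$ on $\{h>K\}$. So $h_n^{1/2}+c\sum_{k<n}h_k^{-3/2}$, stopped on entering $\{h\le K\}$, is a nonnegative supermartingale. It is almost surely bounded, which is impossible unless it is eventually stopped. Hence the chain visits $\{h\le K\}$ infinitely often. On this set $g\ge c$, so each visit adds at least $c$ to $\int|\xi^p-\xi^0|\,ds$ with conditional probability at least $c$. The integral diverges by the conditional Borel--Cantelli lemma.

\textit{Step 2.} We claim that $\E_p[h_n^{2j}]\sim(2j-1)!!\,\varsigma^{2j}n^j$ for every integer $j\ge1$. For $j=1$, this is part of \eqref{moments}. For $j\ge2$, apply \eqref{power} at time $n$. In its main term, replace $h_n^{2j-2}$ by $h_{n-1}^{2j-2}$, and apply Lemma \ref{l.step} at time $n-1$. This gives
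$$
\E_p[h_{n+1}^{2j}-h_n^{2j}]=j(2j-1)\,\varsigma^2\,\E_p[h_{n-1}^{2j-2}]+O\big(\E_p[h_{n-1}^{2j-3}]\big).
$$
By induction and Jensen's inequality, the error is $O(n^{j-3/2})$. Summing over $n$ proves the claim. After multiplication by an independent random sign, the method of moments shows that $h_n/\sqrt n\to\varsigma|\mathcal N|$ in law.

\textit{Step 3.} Split $(h_k)$ into a martingale, whose increments have bounded variance, and a drift, whose increments are $O(h_k^{-3})$. Doob's inequality, the Markov property, and \eqref{moments} give $\E_p\max_{n\le k\le n+l}|h_k-h_n|\le C\sqrt l$. Let $N_s$ be the number of resets of the pair up to time $s$. By the law of large numbers for the two renewal processes, $N_s/s\to2\Tr[Q]$. The maximal inequality allows us to replace $N_s$ by $\lfloor2\Tr[Q]s\rfloor$, so $h_{N_s}/\sqrt s\to\varsigma\sqrt{2\Tr[Q]}\,|\mathcal N|$ in law.

If $\chi_{N_s}$ is central, then $\log(1/|\xi^p_s-\xi^0_s|)=h_{N_s}+O(1)$ by \eqref{between}. It remains to show that $\chi_{N_s}$ is peripheral with vanishing probability. With probability tending to one, $N_s\le Cs$ and $g(\chi_{N_s})\le s^{-2}$. Fix $a>0$. A step from a peripheral state with $g\le s^{-2}$ has mean duration at most $Cs^{-2}$. The probability that some such step among the first $Cs+1$ lasts longer than $a$ is therefore $O(1/(as))$. Outside these events, a peripheral state at time $s$ requires a reset during $[s-a,s]$. By Blackwell's renewal theorem, the upper limit of the probability of this is at most $2a\Tr[Q]$. Let $a\to0$.\qed

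\appendix
\section{Pointwise Estimates}

\begin{mylemma}\label{l.ito}
Between trades, before $\hat\theta$, and while $\|\rho\|\le2$,
\begin{equation}\label{drho}
d\rho=\eps^{-1}\big(Z^{1/4}I_d+O(\eps)\big)\,dW+\eps^{-1}O(1+\kappa)\,dt .
\end{equation}
Up to $\hat\theta$, and for all values of $\rho$, the drift of the process $G^\pm$ in \eqref{G} is $-e^{-\beta t}v'(Z)$ times
$$
\eps^2Z^{1/2}\big(\tfrac12\rho^\top\Gamma\rho-2\Tr[Q]\big)1_{\{\rho\notin D\}}+ZH(\kappa)+O\big(\eps^3+\eps^3|\rho|^2+\eps H(\kappa)\big).
$$
Its jump at a trade is $-e^{-\beta t}\eps^4v'(Z_-)\big[1-(1\pm\eps)\big(w(\rho_-)-w(\rho)\big)+O(\eps^2)\big]$.
\end{mylemma}

\begin{proof}
Up to $\hat\theta$, wealth stays in a fixed compact subset of $(0,\infty)$. Between trades,
\begin{align*}
dZ/Z&=\big(r+\pi\cdot(\mu-r\1_d)-\kappa\big)dt+\pi^\top\sigma\,dW,\\
d\pi&=(\mathrm{diag}[\pi]-\pi\pi^\top)\big((\mu-r\1_d-\Sigma\pi)\,dt+\sigma\,dW\big)+\kappa\pi\,dt .
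\end{align*}
As $\pi-\pi_m=\eps Z^{-1/4}\alpha\rho$, this gives \eqref{drho}. We now list the contributions to the drift of $G^\pm$, omitting the factor $e^{-\beta t}$.

By the frictionless dynamic programming equation, the consumption term and $v(Z)$ together contribute exactly
$$
-v'(Z)Z\Big(\frac\gamma2|\sigma^\top(\pi-\pi_m)|^2+H(\kappa)\Big)=-v'(Z)\Big(\frac{\eps^2}2Z^{1/2}\rho^\top\Gamma\rho+ZH(\kappa)\Big).
$$
By \eqref{second}, the term $-\eps^2u(Z)$ contributes
$$
2\eps^2\Tr[Q]\,Z^{1/2}v'(Z)+\eps^2O\big(\eps|\rho|+\eps^2|\rho|^2+|\kappa-c_m|\big).
$$
For the last term, apply the It\^o--Tanaka formula for the $C^{1,1}$ function $t\mapsto t_+^2$ to the real semimartingale $1-\|\rho\|^2$. No local time term appears, and the first and second derivatives of $w$ may be taken to be zero outside $D$. By \eqref{drho}, the contribution on $\{\rho\in D\}$ is
$$
-\tfrac12\eps^2Z^{1/2}v'(Z)\,\Delta w(\rho)+O\big(\eps^3(1+\kappa)\big).
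$$
On $\{\rho\notin D\}$, it is $O(\eps^4(1+\eps^2|\rho|^2+\kappa))$. Adding the three contributions, and using \eqref{corrector} and \eqref{kappa}, gives the stated drift. A trade lowers wealth by $\eps^4$, so the formula for the jumps follows from Taylor's theorem and $0\le w\le1$.
\end{proof}

\end{document}
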